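# Image2Class: A Sharp Local Threshold for Identifying 3D Point-Cloud Classes from Single Orthographic Views

Claude

*Autonomous unpublished manuscript*

## Abstract

Image-pretrained models transfer well to point-clouds. The analysis of this transfer in Image2Point assumes an invertible correspondence between point-cloud classes and image classes. We ask when geometry supplies one. A class is a distribution over unordered clouds of $n\ge5$ points, up to congruence. Each object is seen once, without occlusion, by an orthographic camera with a uniformly random, unobserved orientation.

The critical intrinsic dimension is $2n-3$. On an analytic shape family of at most this dimension, every class sufficiently concentrated near a point with generic first-order data is determined by its images, **among all 3D distributions**. On any smooth family of larger dimension, no class with a continuous density is determined. There, unlimited labeled images do not even improve the minimax rate of Hölder classification.

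For generic smooth families of non-coplanar clouds of dimension at most $2n-6$, identification is global and needs only an absolutely continuous camera law. Finally, two independent views per object determine every class of non-coplanar clouds.

## 1 Introduction

Labeled images are plentiful, while labeled point-clouds are scarce. Xu et al. [1] found that an image-pretrained network becomes a competitive point-cloud classifier after little finetuning, and proposed image pretraining as a remedy for the shortage of 3D data. Their analysis postulates an invertible map $F$ from point-cloud classes to image classes.

This postulate contains a basic question: **how much of a 3D class is present in its images?** An image dataset typically shows each object once, from an unknown direction. If two 3D classes produce the same distribution of images, no architecture or amount of pretraining can distinguish them.

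We study this question for orthographic views of $n\ge5$ unordered points, taken by uniformly random cameras. We first show that images determine exactly the shape distributions of triangles formed from affine combinations of the points. We then locate the intrinsic dimension $r$ at which this information stops being sufficient.

| Dimension | Assumptions | Conclusion |
|---|---|---|
| $r\le2n-6$ | Generic smooth family, non-coplanar clouds | Every class is identifiable. Given the family, one image reveals its shape. |
| $r\le2n-3$ | Analytic family, generic first-order data, small support | Every class is identifiable. |
| $r\ge2n-2$ | Any smooth family | No class with a continuous density is identifiable. Images leave the minimax Hölder classification rate unchanged. |

The second row exceeds what parameter counting suggests. At $r=2n-3$, the unknown family and a density on it amount to $n-2$ functions of $2n-3$ variables. The image density is a single function of $2n-3$ variables, yet it determines all of them.

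## 2 Related Work

### 2.1 Cross-Modal Transfer and Neural Collapse

Methods for adapting 2D models to 3D are surveyed in [4]. **Neural collapse** yields few-shot guarantees within one modality [2, 3]. The extension in [1] assumes the relation between the two modalities, which is the object we study.

### 2.2 Recovering Shapes from Views

In **structure from motion**, three orthographic views generically determine a rigid shape, whereas two do not [5, 6]. Non-rigid factorization treats linear shape models with known correspondences, typically with at most about $n/3$ basis shapes [8, 9]. We borrow the shape coordinates of Weinshall and Tomasi [7].

In **random tomography**, Panaretos [10] identifies a single shape from projections at unobserved angles. Distribution matching is used to learn whole families in [11, 12]. Distinct shapes share almost no views, which settles finite mixtures. Theorem 3 shows that this fact does not suffice for continuous families. We know of no earlier sharp dimension threshold for nonlinear families.

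### 2.3 Uniqueness from Projections

Algebraic criteria for **known linear projections** appear in [13, 14]. Our proofs also adapt Holmgren's duality argument [15], the construction of differential equations by dimension counting [17], and generic polynomial perturbations [18].

## 3 Converting a Point-Cloud Class to an Image Class

**The target domain.** Fix $n\ge5$ and put $m=n-1$. A cloud modulo translation is a matrix
$$X=[x_1-x_n,\dots,x_m-x_n]\in\mathbb R^{3\times m}.$$
Relabeling acts by $X\mapsto X\sigma$, where $\sigma$ ranges over a faithful copy $\Sigma\subset GL_m(\mathbb R)$ of the symmetric group on $n$ letters. The *shape* $[X]$ is the orbit under $\Sigma$ and $O(3)$. We include reflections because orthographic views cannot detect them. Shapes have $3n-6$ degrees of freedom.

A *class* $P$ is a Borel probability distribution on shapes. Listing the points in uniformly random order identifies $P$ with a $\Sigma$-invariant law of $G=X^\top X$.

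**The source domain.** The cameras form the three-dimensional manifold
$$\mathbb V=\{V\in\mathbb R^{2\times3}:VV^\top=I_2\}.$$
The *image class* $F(P)$ is the law of $VX$, where $X\sim P$ is randomly ordered and $V$ is uniform, independent and unobserved. We call $P$ **identifiable** if $F(P')=F(P)$ implies $P'=P$ for every class $P'$. No dimension, smoothness or support condition is placed on $P'$.

**Shape families.** An *$r$-dimensional family* is a smooth ($C^\infty$) or real-analytic map $t\mapsto X(t)$ on an open set $T\subset\mathbb R^r$. We require that $X(t)$ has rank 3, that $t\mapsto G(t)$ is an immersion, and that $t\mapsto[X(t)]$ is injective.

**Regularity.** Near a rank-3 cloud, relabel so that $X=[U,\ UW]$ with $U\in GL_3(\mathbb R)$, and put $S=(U^\top U)^{-1}$. Then
$$u=(S,W)\in E:=\mathrm{Sym}_3\times\mathbb R^{3\times(m-3)}$$
gives analytic coordinates for $G$. Write covectors as $\xi=(a,b)$, with $a$ symmetric and $\langle\xi,u\rangle=\operatorname{tr}(aS)+\operatorname{tr}(b^\top W)$. Define the complex cone
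$$\Gamma=\{(a,b)\in E_{\mathbb C}:\operatorname{rank}[a\ \ b]\le2\}.$$
A family is **regular at $t_0$** if both of the following hold.

- **(R1)** No $\sigma\ne I$ preserves the row space of $X(t_0)$. Equivalently, the cloud has no nontrivial affine symmetry.
- **(R2)** Some real $(n-3)$-dimensional space $\mathcal N$ of covectors annihilates the range of $du(t_0)$ and satisfies $\mathcal N_{\mathbb C}\cap\Gamma=\{0\}$.

## 4 Theoretical Evaluation

We organize the results as five questions. The proofs are in Appendix A.

### 4.1 What do images determine about an arbitrary class?

For $\eta\in\mathbb R^{2\times m}$, the columns of $X\eta^\top$ are two edges of a triangle whose vertices are affine combinations of the points. The matrix $\eta G\eta^\top$ describes this triangle up to congruence.

**Theorem 1.** *For any two classes, $F(P)=F(P')$ if and only if, for every $\eta\in\mathbb R^{2\times m}$, the matrix $\eta G\eta^\top$ has the same law under $P$ and $P'$.*

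In particular, images determine the class mean of every bounded invariant feature obtained by averaging over triples of points.

### 4.2 Can images replace 3D data?

**Theorem 2.** *Let $r\le2n-3$, and let an analytic $r$-dimensional family be regular at $t_0$. There is $\varepsilon>0$ such that every class carried by $\{[X(t)]:|t-t_0|\le\varepsilon\}$ is identifiable. Regularity holds for Lebesgue-almost every value of $(X(t_0),dX(t_0))$.*

For such classes, the labeled image law determines the Bayes-optimal 3D classifier, without any 3D samples or knowledge of the family.

The classes can also be estimated consistently. Among all classes on a fixed compact set containing the support, choose one whose image law is closest to the empirical image law in the bounded-Lipschitz metric. By compactness and continuity of $F$, almost surely every limit point has image law $F(P)$, and hence equals $P$.

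### 4.3 Do images improve data efficiency above the threshold?

**Theorem 3.** *Consider any smooth family of dimension $r\ge2n-2$.*

*(a) No class with a continuous density in $t$ is identifiable, even among classes on the same family.*

*(b) The family carries two mutually singular classes with identical image laws.*

*(c) Suppose $[0,1]^r\subset T$ and $t$ is uniform on this cube. Let a binary label satisfy $\mathbb P(y=1\mid t)=p(t)$, where $\|p-\frac12\|_{C^\beta}\le1$ for a fixed $\beta>0$. Give the learner the family, the exact joint law of image and label, and $N$ labeled shapes. Its minimax excess classification risk is*
$$\Theta\big(N^{-\beta/(2\beta+r)}\big),$$
*the same order as without images. The constants depend on the family and on $\beta$.*

Thus, in the worst case, unlimited images save at most a constant factor in 3D samples. The lower bounds persist under any rasterization or corruption of the projected points, since these operations only process the image.

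### 4.4 When is one image as informative as one scan?

**Theorem 4.** *Let $r\le2n-6$, and let $X:T\to\mathbb R^{3\times m}$ be any smooth map. For a polynomial map $q$ of degree at most $3m$, let $\mathcal M_q$ be the set of rank-3 shapes $[X(t)+q(t)]$. For Lebesgue-almost every $q$:*

*(a) There is a Borel map $g$ such that, for every $[Z]\in\mathcal M_q$, we have $g(VZ)=[Z]$ for almost every $V$.*

*(b) Every class carried by $\mathcal M_q$ is identifiable. This remains true if the true and competing camera laws are arbitrary absolutely continuous laws depending on the cloud.*

Giving up three dimensions therefore removes analyticity, locality and knowledge of the camera law.

### 4.5 Does a second view remove the threshold?

**Theorem 5.** *Observe each object through two independent uniform cameras, with unknown orientations and no correspondence between the two views. The law of this pair determines the class, among all classes carried by rank-3 clouds.*

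Two views thus determine the distribution, although they do not determine the individual shapes.

## 5 Neural Collapse across the Two Modalities

The bounds in [1] use the class-distance normalized variance
$$\mathrm{CDNV}_f(P_1,P_2)=\frac{\operatorname{Var}_{P_1}f+\operatorname{Var}_{P_2}f}{2\|\mathbb E_{P_1}f-\mathbb E_{P_2}f\|^2}.$$
Averaging an image feature over cameras and relabelings gives a shape feature with the same class means and no larger variances. Conversely, in the setting of Theorem 4, a shape feature $f$ gives an image feature $f\circ g$ with the same class-conditional laws. The best CDNV over measurable features is then equal in the two modalities.

Above the threshold, this equality can fail completely. The classes in Theorem 3(b) admit a shape feature with CDNV zero, while every image feature has identical class means.

**Theoretical idea.** In the coordinates $(S,W)$, after weighting by $\det S$, images reveal the Laplace transform of a class on $\Gamma$. They therefore reveal expectations of analytic solutions to the third-order differential system defined by the minors of $[a\ \ b]$.

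Along a regular manifold of dimension $2n-3$, a solution and its first two normal derivatives can be prescribed freely. Prescribing the squared normal displacement forces every competing class onto the manifold. Prescribing arbitrary values then identifies the class. In higher dimension, the statistics visible in images satisfy a differential equation along the manifold, and its adjoint produces invisible perturbations.

## 6 Conclusions

For generic analytic families, the local limit of identification from single orthographic views is exactly $2n-3$ dimensions. Up to this limit, images determine the 3D class. Beyond it, they leave the worst-case Hölder learning rate unchanged.

These results concern available information, and do not analyze a particular network or training method. The positive results assume that all projected points are visible. The dimension $r$ counts all variation, including where points are sampled on a surface. For $2n-5\le r\le2n-3$, we prove only local analytic identification, with no convergence rate. The global problem in these three dimensions remains open here.

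## Appendix A Theoretical Analysis

We use the following two classical theorems.

**Eagon–Northcott [16].** Suppose the maximal minors of a $3\times m$ matrix of linear forms generate an ideal of codimension $m-2$ in a complex polynomial ring. Then the quotient is Cohen–Macaulay. The Eagon–Northcott complex is its minimal free resolution, so the minors are linearly independent.

**Linear Cauchy–Kovalevskaya [15].** Consider $\partial_s\mathbf g=\sum_l A_l\partial_{x_l}\mathbf g+B\mathbf g$ with coefficients holomorphic near the origin. For holomorphic initial data on a given neighborhood in $\{s=0\}$, the formal solution is unique. It converges on a neighborhood depending only on the coefficients and the given neighborhood.

### A.1 Cameras and Triangles

A standard Gaussian matrix $A\in\mathbb R^{2\times3}$ factors as $(AA^\top)^{1/2}V$, with $V$ uniform and independent of $AA^\top$. Hence $F(P)$ determines the law of the *Gaussian image* $AX$.

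**Proof of Theorem 1.** The quantity $\mathbb E_V\exp(i\operatorname{tr}(VX\eta^\top))$ is unchanged when $X\eta^\top$ is multiplied on the left by an orthogonal matrix. It is therefore a function of $\eta G\eta^\top$. So the triangle laws determine the characteristic function of $F(P)$.

Conversely, for every $B\in\mathbb R^{2\times2}$, the image law determines
$$\mathbb E e^{i\langle B\eta,AX\rangle}=\mathbb E\exp\big(-\tfrac12\langle B^\top B,\eta G\eta^\top\rangle\big).$$
This is the Laplace transform of $\eta G\eta^\top$ on the positive semidefinite cone, which determines its law. ∎

The next lemma is a form of classical rigidity from views [5].

**Lemma 1.** *Suppose $X$ has rank 3 and $Z^\top Z\ne X^\top X$. The cameras $V$ for which $VZ=V'X$ for some $V'\in\mathbb V$ form a null set.*

*Proof.* Let $e,e'$ be unit vectors spanning the kernels of $V,V'$. A shared view has rank 2 and gives
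$$Z^\top(I-ee^\top)Z=X^\top(I-e'e'^\top)X.$$
There is no shared view if $Z$ has rank at most 1. If $Z$ has rank 2, its row space equals that of $V'X$, which fixes $\pm e'$. This fixes $\pm Z^\top e$ and leaves finitely many $e$.

Suppose $Z$ has rank 3. If its row space differs from that of $X$, their intersection must be the row space of $VZ$, which fixes $\pm e$. Otherwise $Z=BX$ with $B$ invertible, and
$$0\ne B^\top B-I=(B^\top e)(B^\top e)^\top-e'e'^\top.$$
So $B^\top e$ lies in the range of a fixed matrix of rank at most 2. This confines $e$ to a great circle. ∎

### A.2 Case 1: At or Below the Threshold

The cone $\Gamma$ is the image of the vector bundle
$$\{([\theta],a,b):[\theta]\in\mathbb{CP}^2,\ \theta^\top a=0,\ \theta^\top b=0\}.$$
The fibers have dimension $3+2(m-3)$, and the map is one-to-one where $a$ has rank 2. Thus $\Gamma$ is irreducible of dimension $2m-1=2n-3$. Its codimension in $E_{\mathbb C}$ is $c:=m-2$.

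**Genericity.** A linear map of $\mathbb R^m$, $m\ge4$, that preserves every three-dimensional subspace is scalar. No $\sigma\ne I$ is scalar, because the symmetric group has trivial center. So (R1) fails only on a proper algebraic set.

Since $\Gamma$ has codimension $c$, the $c$-dimensional subspaces meeting it nontrivially form a proper algebraic subset of the complex Grassmannian. Its real points form a null set. Therefore the annihilator of almost every $(2m-1)$-tuple of real vectors can serve as $\mathcal N$. For $r\le2m-1$, Fubini's theorem gives (R2) for almost every $du(t_0)$. The map $X\mapsto u$ is a submersion, so the last assertion of Theorem 2 follows.

Now fix a regular point, and write $X_0=X(t_0)$ and $u_0=(S_0,W_0)$.

**Lemma 2 (eliminating the camera).** *There is a compact neighborhood $O$ of $u_0$ with the following property. If probability measures $\mu,\mu'$ on $O$ define classes with equal image laws, then*
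$$\int\langle\xi,u-u_0\rangle^j\det S\;d(\mu-\mu')=0\qquad(\xi\in\Gamma,\ j\ge0).\tag{1}$$

*Proof.* Let $\omega$ be the signed law of the ordered Gaussian image under $\mu-\mu'$. Then $\sum_\sigma\sigma_*\omega=0$. Writing $Y=AU$, we have $AX=Y[I\ \ W]$.

By (R1), we can choose $y_0=Y_0[I\ \ W_0]$ outside all the subspaces $\{Y[I\ \ W_0]\sigma:Y\in\mathbb R^{2\times3}\}$ with $\sigma\ne I$. These subspaces vary continuously with $W_0$. For small $O$, a neighborhood $\mathcal Y$ of $y_0$ therefore misses the supports of all $\sigma_*\omega$ with $\sigma\ne I$. Hence $\omega$ vanishes on $\mathcal Y$.

Shrink $O$ so that $Y[I\ \ W]\in\mathcal Y$ for all $u\in O$ and all $Y$ near $Y_0$. Test $\omega$ against $[Y\ \ Y']\mapsto\chi(Y)e^{\langle B,Y'\rangle}$, where $\chi$ is continuous and supported near $Y_0$, and $B\in\mathbb R^{2\times(m-3)}$. The substitution $A=YU^{-1}$ gives $dA=\det S\,dY$ and $AA^\top=YSY^\top$. Since $\chi$ is arbitrary,
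$$\int\exp\big(-\tfrac12\langle Y^\top Y,S\rangle+\langle Y^\top B,W\rangle\big)\det S\;d(\mu-\mu')=0$$
for $Y$ near $Y_0$ and all $B$.

The left side is entire, so it vanishes for all complex $Y,B$. The pairs $(-\frac12Y^\top Y,Y^\top B)$ include every $(a,b)\in\Gamma$ with $\operatorname{rank}a=2$, and these are dense in $\Gamma$. Thus
$$\int e^{\langle\xi,u-u_0\rangle}\det S\;d(\mu-\mu')=0\qquad(\xi\in\Gamma).$$
Scaling $\xi$ and expanding in powers gives (1). ∎

Choose real affine coordinates $(x,z)\in\mathbb R^{2m-1}\times\mathbb R^c$ centered at $u_0$, with $z$ given by a basis of $\mathcal N$. Write $\langle\xi,u-u_0\rangle=\tau\cdot x+\zeta\cdot z$, so that $\mathcal N_{\mathbb C}=\{\tau=0\}$. Let $J\subset\mathbb C[\tau,\zeta]$ be generated by the maximal minors $\Delta(\tau,\zeta)$ of $[a\ \ b]$.

**Lemma 3.** *The forms $\Delta(0,\zeta)$ are a basis of the cubic forms in $\zeta$. The ideal of $\Gamma$ is $J$. The quotient $\mathbb C[\tau,\zeta]/J$ is free over $\mathbb C[\tau]$, with basis $\{\zeta^\alpha:|\alpha|\le2\}$.*

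*Proof.* By (R2), the only common zero of the $\Delta(0,\zeta)$ is the origin, which has codimension $m-2$. By Eagon–Northcott they are independent. Their number is $\binom m3=\binom{c+2}3$, the dimension of the space of cubic forms.

Eagon–Northcott also shows that $\mathbb C[\tau,\zeta]/J$ is Cohen–Macaulay. At $a=\operatorname{diag}(1,1,0)$, $b=0$, the minors on columns $(1,2,j)$, $3\le j\le m$, have $m-2$ independent differentials. As $\Gamma$ is irreducible, the quotient is generically reduced. It has no embedded primes, so it is reduced.

Finally, setting $\tau=0$ leaves $\mathbb C[\zeta]/(\zeta)^3$. Thus $\tau$ is a homogeneous system of parameters. A graded Cohen–Macaulay ring is free over such a system, and a homogeneous basis of this quotient lifts to a module basis. ∎

Let $H_j$ be the complex span of $(\tau\cdot x+\zeta\cdot z)^j$ over $(\tau,\zeta)\in\Gamma$. For a form $p$ of degree $j$,
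$$p(\partial)(\tau\cdot x+\zeta\cdot z)^j=j!\,p(\tau,\zeta).$$
Since $J$ is the ideal of $\Gamma$, this pairing makes $H_j$ dual to the degree-$j$ part of $\mathbb C[\tau,\zeta]/J$. The basis in Lemma 3 then shows that
$$H_j\longrightarrow\big(\mathbb C[x,z]/(z)^3\big)_j\quad\text{is bijective.}\tag{2}$$

Because $dz(t_0)=0$, the map $t\mapsto x(t)$ is an immersion at $t_0$ and has a local analytic left inverse. The family therefore lies locally in an analytic graph $z=\psi(x)$, with $\psi(0)=0$ and $d\psi(0)=0$. Put $w=z-\psi(x)$.

**Lemma 4 (prescribing a visible statistic).** *There is a neighborhood of $u_0$ such that, for every polynomial $f(x,w)$, some series $h=\sum_jh_j$ with $h_j\in H_j$ converges uniformly on it and satisfies*
$$h(x,w+\psi(x))\equiv f(x,w)\pmod{(w)^3}.$$

*Proof.* The difference $h_j(x,w+\psi(x))-h_j(x,w)$ contains only terms of degree greater than $j$. By (2), we can solve the congruence formally, one degree at a time. Let $g(x,w)=h(x,w+\psi(x))$ be the resulting formal series.

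Every minor satisfies $\Delta(\partial_x,\partial_z)h=0$. In the coordinates $(x,w)$, these are equations of order three with analytic coefficients. Their terms with three $w$-derivatives have symbols $\Delta(-d\psi(x)^\top\zeta,\zeta)$. By Lemma 3, these symbols form a basis of the cubics for small $x$. We can therefore express each $\partial_w^\alpha g$, $|\alpha|=3$, through derivatives of order at most three that involve at most two $w$-derivatives.

Consequently, the vector $\mathbf g$ of all derivatives of $g$ of order at most two satisfies
$$\partial_{w_i}\mathbf g=\sum_lA_{il}(x)\partial_{x_l}\mathbf g+B_i(x)\mathbf g,\qquad i=1,\dots,c.$$
The coefficients are holomorphic and independent of $f$, and $\mathbf g(x,0)$ is polynomial.

Apply Cauchy–Kovalevskaya in $w_1$ with the later variables set to zero, then in $w_2$, and so on. At each step, formal uniqueness identifies the solution with the corresponding restriction of $\mathbf g$. Hence $g$ converges on a neighborhood independent of $f$. So $h$ is holomorphic on a fixed complex ball, and its homogeneous expansion converges uniformly on a smaller ball. ∎

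**Proof of Theorem 2.** Let $h^*$ come from Lemma 4 with $f=\sum_iw_i^2$. It vanishes on $\{w=0\}$. Choose $O$ small enough for Lemmas 2 and 4, and so that $\operatorname{Re}h^*\ge|w|^2/2$ on $O$.

Let $P$ be carried by $|t-t_0|\le\varepsilon$, and suppose $F(P')=F(P)$. We first localize $P'$. All images of $P$ lie within some distance $\delta(\varepsilon)\to0$ of the compact set
$$\mathcal I_0=\{VX_0\sigma:V\in\mathbb V,\ \sigma\in\Sigma\}.$$
For $P'$-almost every $Z$, the view $VZ$ is therefore within $\delta(\varepsilon)$ of $\mathcal I_0$ for almost every $V$, and by continuity for every $V$.

Such clouds are uniformly bounded, since $\mathbb E_V\|VZ\|^2=\frac23\|Z\|^2$. Any limit of them as $\varepsilon\to0$ has all its views in $\mathcal I_0$. As $\Sigma$ is finite, Lemma 1 shows that this limit has shape $[X_0]$. Thus, for small $\varepsilon$ independent of $P$ and $P'$, the two classes are represented by measures $\mu,\mu'$ on $O$.

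By (1) and uniform convergence, every $h$ from Lemma 4 satisfies
$$\int h\det S\,d\mu'=\int h\det S\,d\mu.$$
For $h=h^*$ the right side is zero. Since $\det S>0$, the measure $\mu'$ is carried by $\{w=0\}$.

Now let $f$ range over polynomials in $x$. The compactly supported measures $\det S\,\mu$ and $\det S\,\mu'$ on the graph have the same moments in $x$. They are therefore equal, and $P'=P$. ∎

### A.3 Case 2: Above the Threshold

Let $\Lambda$ be the cone of real symmetric $m\times m$ matrices of rank at most 2. It has dimension $2m-1$.

**Lemma 5.** *If $r\ge2m$, every nonempty open subset of $T$ contains a closed ball $\mathcal B$ carrying a smooth linear differential operator $L$, with nowhere-zero principal part, such that*
$$L\langle\xi,G(t)\rangle^j=0\qquad(\xi\in\Lambda,\ j\ge0).$$

*Proof.* Let $K_s$ be the span of $\langle\xi,\cdot\rangle^j$ over $\xi\in\Lambda$ and $j\le s$. By the pairing used for (2), its dimension is that of the space of polynomials of degree at most $s$ restricted to $\Lambda$. The growth of the Hilbert function gives $\dim K_s=O(s^{2m-1})$. Fix $s$ with
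$$\dim K_s<\binom{s+r}{r}.$$

Take a basis $(h_i)$ of $K_s$. The matrix $\big(\partial^\alpha(h_i\circ G)(t)\big)_{i,\,|\alpha|\le s}$ has more columns than rows. On a small ball where its rank is maximal, it has a smooth nowhere-zero kernel vector $(c_\alpha(t))$. The operator $L=\sum c_\alpha\partial^\alpha$ annihilates $K_s\circ G$.

For arbitrary $j$, expand $\langle\xi,G(t')\rangle^j$ in powers of $\langle\xi,G(t')-G(t)\rangle$. Powers up to $s$ belong to $K_s\circ G$. Higher powers have zero $s$-jet at $t'=t$. So $L$ annihilates these functions for every $j$. Finally, shrink the ball around a point where a coefficient of highest order is nonzero. ∎

**Proof of Theorem 3.** For smooth $\varphi$ compactly supported inside $\mathcal B$, put $\rho=L^*\varphi$. Integration by parts gives
$$\int\langle\xi,G(t)\rangle^j\rho(t)\,dt=0\qquad(\xi\in\Lambda,\ j\ge0).$$
In particular, $\int\rho=0$. Taking $\xi=\eta^\top B\eta$ with $B$ symmetric shows that the pushforward of $\rho\,dt$ under $\eta G\eta^\top$ has zero moments. It has compact support, so it vanishes. Relabeling merely changes $\eta$. By Theorem 1, two classes whose difference is a multiple of $\rho\,dt$ have the same image law. We call such a $\rho$ *invisible*.

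Let $k$ be the order of $L$, and fix a nonzero smooth $\varphi_0$ supported in the unit ball. For a small ball in $\mathcal B$ with center $t_i$ and radius $\delta$, put
$$\rho_i=\delta^kL^*\big[\varphi_0((\cdot-t_i)/\delta)\big].$$
The function $v\mapsto\rho_i(t_i+\delta v)$ equals
$$(-1)^k\sum_{|\alpha|=k}c_\alpha(t_i)\partial^\alpha\varphi_0(v)+O(\delta)$$
in every $C^l$ norm, uniformly in $t_i$. The leading term is nonzero, as its Fourier transform shows. Compactness then gives, for small $\delta$,
$$\|\rho_i\|_1\ge c_0\delta^r,\qquad\|\partial^\alpha\rho_i\|_\infty\le C_\alpha\delta^{-|\alpha|}.\tag{3}$$

*(a)* Choose $\mathcal B$ where the density is positive, and add a small multiple of one $\rho_i$.

*(b)* Normalize the positive and negative parts of one $\rho_i$. They have equal mass, are mutually singular, and have an invisible difference.

*(c)* Choose $\mathcal B$ inside the cube. Set $\delta=N^{-1/(2\beta+r)}$ and pack $\Theta(\delta^{-r})$ disjoint balls of radius $\delta$ into $\mathcal B$. For signs $\omega_i\in\{\pm1\}$, define
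$$p_\omega=\tfrac12+\kappa\delta^\beta\sum_i\omega_i\rho_i.$$
By (3), these functions are admissible for a small constant $\kappa>0$. They all produce the same joint law of image and label, so that law gives no information about $\omega$.

Flipping one sign changes the law of the $N$ labeled shapes by Kullback–Leibler divergence $O(\kappa^2N\delta^{2\beta+r})=O(\kappa^2)$. For small $\kappa$, the total variation distance is at most $1/2$.

The two corresponding Bayes classifiers are opposite wherever $\rho_i\ne0$. For any classifier, its two excess risks on the $i$th ball therefore sum to $2\kappa\delta^\beta\|\rho_i\|_1$. Averaging over the signs, as in Assouad's argument, bounds the expected excess risk below by
$$\tfrac12\kappa\delta^\beta\sum_i\|\rho_i\|_1=\Omega(\delta^\beta).$$

For the upper bound, ignore the images. Local polynomial regression estimates a $C^\beta$ function on the cube with expected $L^2$ error $O(N^{-\beta/(2\beta+r)})$ [19]. The excess risk of the plug-in classifier is at most twice this error. ∎

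### A.4 Case 3: Global Identification

**Proof of Theorem 4.** Write $X_q=X+q$ and $\ell=3m+1$. Fix $\sigma_1,\dots,\sigma_\ell\in\Sigma$ and consider
$$V_iZ=V_i'X_q(t_i)\sigma_i,\qquad i=1,\dots,\ell,\tag{4}$$
with unknowns $Z$, $V_i$, $V_i'$ and pairwise distinct $t_i$.

Polynomials of degree $\ell-1$ interpolate arbitrary values at $\ell$ distinct points. The $2m\ell$ equations therefore have surjective derivative in $q$. By parametric transversality, for almost every $q$ their solution set is empty or a manifold of dimension
$$3m+\ell(6+r-2m)\le3m+2\ell<3\ell,$$
where we used $r\le2m-4$. Its projection to $(V_1,\dots,V_\ell)\in\mathbb V^\ell$ is null. Fix $q$ for which this holds for all choices of the $\sigma_i$.

We claim that, for every $Z$, almost no view of $Z$ is a view of a shape in $\mathcal M_q\setminus\{[Z]\}$. Suppose instead that such cameras form a set $\mathcal A$ of positive measure. The set of witnessing pairs $(V,t)$ is $\sigma$-compact, so it admits a Borel selection $t(V)$. By Lemma 1, every level set of this selection is null. Almost every tuple in $\mathcal A^\ell$ then has distinct $t(V_i)$ and extends to a solution of (4). This is a contradiction.

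Let $\mathcal I$ be the $\sigma$-compact set of all views of $\mathcal M_q$, in all orders. Another Borel selection assigns to each image in $\mathcal I$ a shape in $\mathcal M_q$ that produces it. Call this map $g$. The claim gives (a).

The claim also shows that almost no view of a shape outside $\mathcal M_q$ lies in $\mathcal I$. Under absolutely continuous cameras, a class whose image law is carried by $\mathcal I$ is therefore carried by $\mathcal M_q$. By (a), it equals the pushforward of its image law under $g$. This proves (b). ∎

### A.5 Two Views

**Proof of Theorem 5.** We observe $(y_1,y_2)=(V_1X,V_2X\sigma)$, with $X$ randomly ordered and $\sigma$ independent and uniform. We first recover the correspondence. Let
$$\mathcal G=\{\gamma\in\Sigma:X\gamma\in O(3)X\}.$$
Call $\pi\in\Sigma$ *consistent* if $e_1^\top y_1=e_2^\top y_2\pi$ for some unit vectors $e_1,e_2\in\mathbb R^2$. If $\sigma\pi\in\mathcal G$, then $\pi$ is consistent, because two planes through the origin of $\mathbb R^3$ share a line.

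Suppose $\sigma\pi\notin\mathcal G$. Consider the unit vectors $v$ for which $v^\top X=v'^\top X\sigma\pi$ with $v'$ a unit vector. If the two row spaces differ, these $v$ lie in a proper subspace. Otherwise $X=BX\sigma\pi$ with $B$ not orthogonal, and they satisfy the nontrivial equation $v^\top(BB^\top-I)v=0$. Almost surely the row space of $V_1$ contains only finitely many such $v$. Each determines one $v'$, which the row space of $V_2$ almost surely misses. So $\pi$ is almost surely inconsistent.

Choose $\pi$ uniformly among the consistent relabelings. Given $X$, the element $\sigma\pi$ is uniform on $\mathcal G$ and independent of the cameras. By orthogonal invariance, $(y_1,y_2\pi)$ has the law of $(V_1X,V_2X)$.

Pass to Gaussian images and keep three of the four rows. This gives the law of $AX$ for a standard Gaussian $A\in\mathbb R^{3\times3}$. Almost surely $AX$ reveals the row space $\mathcal R$ of $X$. Choose a basis matrix $\Xi$ measurably from $\mathcal R$ and write $X=U\Xi$. The conditional characteristic function of $AU$ is
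$$\mathbb E\big[\exp(-\tfrac12\langle B^\top B,U^\top U\rangle)\mid\mathcal R\big],\qquad B\in\mathbb R^{3\times3}.$$
It determines the conditional law of $U^\top U$, and hence the law of $G=\Xi^\top U^\top U\Xi$. ∎
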